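# A Short Proof That Affine Scaling Fails for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Muramatsu gave a $2\times2$ semidefinite program on which the long step and the short step affine scaling algorithms converge to a non-optimal point from suitable starting points. We derive both of his theorems from one telescoping inequality. On his program, failure occurs for any feasible steps that each cover at least a fraction $\mu>0$ of the way to the boundary, provided that the diagonal entries $x,y$ of the interior starting point satisfy $\sqrt{xy-1}<\frac{\mu}{2}\frac{|y-x|}{y+x}$. For each of the two algorithms, this region contains the one he obtained.

## 1 Introduction

Many interior point methods for linear programming (LP) carry over to semidefinite programming (SDP) together with their convergence theory (Alizadeh [1], Nesterov and Nemirovskii [9]). The affine scaling algorithm of Dikin [4], found again by Barnes [3] and by Vanderbei, Meketon and Freedman [14], is an exception. For LP, Tsuchiya and Muramatsu [12] proved that it converges to an optimal solution when each step covers a fixed fraction, at most $2/3$, of the way to the boundary. For SDP, the algorithm was formulated by Faybusovich [5] and its trajectories were studied by Goldfarb and Scheinberg [6]. Muramatsu [7] then showed that it can converge to a non-optimal point of a strictly feasible, nondegenerate program with strictly complementary solutions.

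Vanderbei [13] had earlier found a failure of this kind for a semi-infinite linear program, and Muramatsu and Vanderbei [8] later found one for several primal-dual affine scaling algorithms. Convergent modifications were given by Renegar and Sondjaja [11] and by Qian, Liao and Sun [10].

In this paper, we give a short proof of Theorems 6 and 7 of [7], which concern the long step and the short step respectively. (Our numbering and comparisons refer to the 1997 version of [7]. We know of no other proof.) The example and the mechanism of failure are Muramatsu's: the determinant decays geometrically, while each move is bounded by a multiple of its square root. His proof first establishes an invariant region and monotonicity of the coordinates. It then treats each stepsize rule by its own estimates, with an auxiliary parameter and a contradiction at an exit time.

Our observation is that both parts of the mechanism can be read off from the trace and the determinant of the scaled step. The resulting inequality holds at every interior point and for every feasible stepsize, and summing it finishes the proof. No invariant region, exit time or auxiliary parameter is needed, the two rules are handled together, and the stepsize may vary.

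Section 2 recalls the algorithm. Section 3 contains the example and the proof, and Section 4 collects some consequences.

## 2 The Affine Scaling Algorithm for SDP

Let $C,A_1,\dots,A_m$ be real symmetric matrices, with the $A_i$ linearly independent, and write $C\bullet X=\operatorname{tr}(CX)$. The primal and dual problems are

$$\min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

$$\max\ b^tu\quad\text{subject to}\quad S=C-\sum_i u_iA_i\succeq0 .$$

At an interior feasible point $X\succ0$, the *dual estimate* $u$ minimizes the Frobenius norm $\|X^{1/2}SX^{1/2}\|_F$, where $S=C-\sum_iu_iA_i$ is not required to be semidefinite. The *affine scaling direction* is $D=XSX$. The normal equations of this least squares problem are

$$A_i\bullet D=0\qquad(i=1,\dots,m).\tag{1}$$

The next iterate is $X^+=X-tD$ with $t>0$, and there are two usual choices of $t$.

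- The *long step* with parameter $0<\mu<1$ takes $t=\mu\sup\{\rho>0\mid X-\rho D\succ0\}$.
- The *short step* with parameter $0<\lambda\le1$ takes $t=\lambda/\|X^{1/2}SX^{1/2}\|_F$.

Both have a standard description in terms of the *scaled step*

$$V=X^{-1/2}(X-X^+)X^{-1/2}=t\,X^{1/2}SX^{1/2}.$$

Let $p$ be the largest eigenvalue of $V$. For $\tau\ge0$, the matrix $X-\tau tD=X^{1/2}(I-\tau V)X^{1/2}$ is positive definite exactly when $\tau p<1$. So if $p>0$, then $p$ is the fraction of the way to the boundary that the step covers, and $X^+$ is feasible exactly when $p\le1$. Thus

$$\text{the long step has } p=\mu,\qquad\text{the short step has }\|V\|_F=\lambda.\tag{2}$$

If $p=1$, then $X^+$ is singular and the algorithm stops. In that case the limit of the sequence means its last term.

## 3 The Example

The program of [7] is

$$\min\ I\bullet X\quad\text{subject to}\quad A\bullet X=2,\quad X\succeq0,\qquad\text{where } A=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{3}$$

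Its feasible points are the matrices $X=\begin{pmatrix}x&1\\1&y\end{pmatrix}$ with $x,y>0$ and $xy\ge1$. Put

$$s=x+y,\qquad d=y-x,\qquad g=\det X=xy-1 .$$

The objective value is $s$, and

$$s^2=d^2+4g+4.\tag{4}$$

Hence the unique optimal solution $X^*$ is $x=y=1$. In particular, *a feasible point with $d\ne0$ is not optimal*.

The program has the regularity properties stated in [7]. The dual maximizes $2u$ subject to $S=I-uA\succeq0$, that is, $|u|\le1$, so its unique optimal solution is $u=1$, $S^*=I-A$. The points $x=y=2$ and $u=0$ are interior feasible. The matrices $X^*$ and $S^*$ have rank one and $X^*S^*=0$, which is strict complementarity. Nondegeneracy in the sense of [2] means here that no nonzero multiple $W$ of $A$ has $XW=0$, and no nonzero diagonal $W$ has $SW=0$. This holds at all feasible points, because $A$ is invertible, $X\neq0$, and $S$ has unit diagonal.

Now let $X$ be interior, so that $g>0$. We have

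$$D=X^2-uXAX=\begin{pmatrix}x^2+1&x+y\\x+y&y^2+1\end{pmatrix}-u\begin{pmatrix}2x&xy+1\\xy+1&2y\end{pmatrix}.$$

By (1), $D$ is diagonal. This gives $u=s/(g+2)$ and $D=\frac{g}{g+2}\operatorname{diag}(x^2-1,\,y^2-1)$. Every step therefore has the form

$$x^+=x-\alpha(x^2-1),\qquad y^+=y-\alpha(y^2-1)$$

with $\alpha>0$. Adding and subtracting, we get

$$s^+=s-\alpha(d^2+2g)<s,\qquad d^+=(1-\alpha s)\,d.\tag{5}$$

Let $p\ge q$ be the eigenvalues of $V$. They are also the eigenvalues of the similar matrix

$$X^{-1}(X-X^+)=\frac{\alpha}{g}\begin{pmatrix}y&-1\\-1&x\end{pmatrix}\begin{pmatrix}x^2-1&0\\0&y^2-1\end{pmatrix}.$$

Since $y(x^2-1)+x(y^2-1)=sg$ and $(x^2-1)(y^2-1)=g^2-d^2$, its trace and determinant are

$$p+q=\alpha s,\qquad pq=\alpha^2\Bigl(g-\frac{d^2}{g}\Bigr).\tag{6}$$

The trace is positive, so $|q|<p$. The whole proof rests on the following inequality.

**Proposition 1** *For every step from an interior feasible point of (3) with $p\le1$,*

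$$|d^+-d|\ \le\ \frac{2s}{p}\Bigl(\sqrt g-\sqrt{g^+}\Bigr).$$

*Proof:* From $g^+=g\det(I-V)$ and $|q|<p\le1$ we obtain

$$0\le g^+=g(1-p)(1-q)\le g(1-p^2)\le g(1-p^2/2)^2,\tag{7}$$

so $p^2\sqrt g\le2(\sqrt g-\sqrt{g^+})$. By (6), and because $s^2\ge4g$,

$$4p^2\ge(p-q)^2=\alpha^2\Bigl(s^2-4g+\frac{4d^2}{g}\Bigr)\ge\frac{4\alpha^2d^2}{g},$$

so $\alpha|d|\le p\sqrt g$. Now (5) gives

$$|d^+-d|=s\alpha|d|\le sp\sqrt g\le\frac{2s}{p}\Bigl(\sqrt g-\sqrt{g^+}\Bigr).\qquad\square$$

We write $x_k,y_k,s_k,d_k,g_k,p_k$ for the quantities at iteration $k$.

**Theorem 2** *Let $\mu>0$. Apply the affine scaling algorithm to (3) from an interior feasible point, with any stepsizes such that $\mu\le p_k\le1$ for all $k$. Then the iterates converge. If*

$$\sqrt{x_0y_0-1}\ <\ \frac{\mu}{2}\cdot\frac{|y_0-x_0|}{y_0+x_0},\tag{8}$$

*then the limit has $x\neq y$ and is not optimal.*

*Proof:* By (5), $s_k$ is decreasing. So Proposition 1 gives

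$$\sum_k|d_{k+1}-d_k|\ \le\ \frac{2s_0}{\mu}\sum_k\bigl(\sqrt{g_k}-\sqrt{g_{k+1}}\bigr)\ \le\ \frac{2s_0\sqrt{g_0}}{\mu}.\tag{9}$$

Thus $d_k$ converges. The decreasing positive sequence $s_k$ also converges, and hence so does $X_k$. Condition (8) says that the right hand side of (9) is less than $|d_0|$, so $\lim d_k\ne0$. □

Condition (8) holds at all interior points sufficiently close to any given non-optimal boundary point, because there $xy=1$ and $x\ne y$. It therefore defines a nonempty open set of starting points for every $\mu$.

It remains to specialize to the two rules. The second sentences of the next two corollaries are Theorems 6 and 7 of [7].

**Corollary 3** *The long step algorithm for (3) with $0<\mu<1$ converges to a non-optimal point from every interior feasible point satisfying (8). In particular, it does so if $x_0<1<y_0$, $x_0y_0>1$ and, for some $\epsilon>0$,*

$$\sqrt{x_0y_0-1}<\frac{\mu}{2}\sqrt{\frac{1-x_0^2}{y_0^2-1}}\;(y_0-1-\epsilon).\tag{10}$$

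*Proof:* By (2), $p_k=\mu$, so Theorem 2 applies. Condition (10) implies (8), because

$$\sqrt{\frac{1-x_0^2}{y_0^2-1}}\;(y_0-1)=\frac{\sqrt{d_0^2-g_0^2}}{y_0+1}<\frac{d_0}{s_0}.\qquad\square$$

**Corollary 4** *The short step algorithm for (3) with $0<\lambda\le1$ generates an infinite sequence converging to a non-optimal point from every interior feasible point satisfying (8) with $\mu=\lambda/\sqrt2$. In particular, it does so if $1<x_0y_0\le2$ and, for some $\eta>4$, we have $4\le y_0\le\eta$ and*

$$\sqrt{x_0y_0-1}<\frac{15\sqrt7\,\lambda}{4\eta^4}\,(y_0-4).\tag{11}$$

*Proof:* By (2), $p^2+q^2=\lambda^2$ at every step. Since $|q|<p$, we have $\lambda/\sqrt2<p\le\lambda$, and Theorem 2 applies. The algorithm does not stop: $p=1$ would force $q=0$, hence $\alpha s=1$ by (6) and $d^+=0$ by (5), contrary to Theorem 2.

The right hand side of (11) is less than $10\lambda/\eta^3<\lambda/6$. Since $y_0>4x_0$, the right hand side of (8) exceeds $\frac{\lambda}{2\sqrt2}\cdot\frac35>\lambda/5$. So (11) implies (8). □

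## 4 Concluding Remarks

The proof also locates the limit. In Theorem 2 we have $g_k\to0$ by (7), so the limit lies on the boundary. Under (8), the number $\delta=|d_0|-2s_0\sqrt{g_0}/\mu$ is positive, and (4) and (9) give

$$\lim s_k\ge\sqrt{4+\delta^2}>2 .$$

The dual estimates $u_k=s_k/(g_k+2)$ then tend to $\frac12\lim s_k>1$. This recovers the observation in [7] that their limit is infeasible.

The bound (9) can be fairly accurate. For the short step with $\lambda=0.5$ from $(0.20001,\,5)$, it allows $d$ to change by about $0.208$. The numerical limit reported in [7] corresponds to a change of about $0.196$.

Muramatsu suggested that well-chosen starting points or variable stepsizes might restore convergence. Some condition on the starting point is indeed needed for failure: if $x_0=y_0$ in Theorem 2, then $d_k=0$ for all $k$ and $g_k\to0$, so the iterates converge to $X^*$. As for stepsizes, Theorem 2 shows that no rule keeping $p_k$ above a fixed positive constant can solve (3) from every interior starting point. It says nothing about rules that allow arbitrarily small fractions; see [10] for a convergent rule of Armijo type.
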